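# Norm-free solvability regions of affinely parameterized quadratic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady states of power and gas networks solve quadratic equations whose coefficients are affine in a parameter. Dvijotham, Nguyen and Turitsyn certify solvability on a union of convex parameter sets. Their region depends on a norm, whose choice they left open. We construct one region, a union of sets given by linear matrix inequalities, that involves no norm. With the quadratic term measured as a bilinear map, it contains the norm-based region for every norm at once. The union of the norm-based regions is undecidable, whereas the larger region is described by a monotone matrix iteration. We also show that a convex program certifies polytopes of parameters almost as well as the best norm does.

## I. Introduction

Let $f(x,u)=0$ be a system of $n$ equations that is quadratic in the state $x\in\mathbb R^n$ and affine in the parameter $u\in\mathbb R^k$. The set $\mathcal U$ of parameters at which it can be solved is usually nonconvex. This paper builds inner approximations of $\mathcal U$ from explicit convex sets.

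The main examples come from network operation, where $x$ holds voltages or pressures and $u$ holds injections and equipment settings. An inner approximation identifies changes of $u$ that are certain to leave an acceptable steady state in place.

Dvijotham, Nguyen and Turitsyn [1] obtained the sufficient condition $2\sqrt{eh}+g\le1$. Here $e$, $g$ and $h$ measure the residual, the change in the Jacobian and the quadratic term, in a norm chosen in advance. They report that this choice matters greatly and leave it open. Later work replaced the norm ball by a polytope with prescribed facet normals, whose offsets are found by local search [2] or convex programming [3]. The difficulty then lies in choosing the normals [2, Sec. III-B]. Degree theory can test a prescribed polytope of states against a box of parameters [4]. Underdetermined and singular systems are treated in [5], [6]. To our knowledge, none of these methods has a guarantee relative to the best norm or the best invariant set.

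For the AC power flow equations, Cui and Sun [8] improved both [1] and the earlier condition of [7]. Their argument uses the particular form of those equations.

We obtain the following results for general quadratic systems.

1. **A region that dominates every norm** (Theorem 2). It contains the region $2\sqrt{e\bar h}+g\le1$, $g<1$, for all norms simultaneously, and the inclusion can be strict. Here $\bar h$ is the bilinear norm of the quadratic term. It equals $h$ for Euclidean norms, is at most the explicit row-sum bound used in [1], and never exceeds $2h$. A two-stage version also contains the sets of [1] as stated with $h$ (Corollary 1).
2. **A dimension-free tightness guarantee** against all invariant convex sets containing the nominal state (Theorem 3).
3. **An algorithm that competes with the best norm** (Theorem 4). For any fixed margin, it takes polynomial time for one parameter value and quasi-polynomial time for a polytope given by its vertices. Replacing $\bar h$ by $h$ makes the task NP-hard, even for a segment (Theorem 5).

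Several ingredients are borrowed. Lifting to tensor powers, with its loss $m^{1/2d}$, comes from work on the joint spectral radius [9], [10]. The operator $\Phi$ below appears in the Gramians of quadratic-bilinear systems [11]. The bound on a sum of ellipsoids [12] and the slack matrix $C$ [13] are standard. The undecidability proof adapts reductions of Rosenfeld [14] and Bui [15].

Section II formulates the problem and Section III states the results. Section IV gives an example and Section V concludes. The proofs are in the appendix.

## II. Background and mathematical formulation

We write $\succeq$ for the semidefinite order, $\otimes$ for the Kronecker product and $\|\cdot\|_*$ for the dual of a norm. For $X\succeq0$, let
$$E(X)=\{X^{1/2}z:\|z\|_2\le1\}.$$
This possibly flat ellipsoid has support function $\sqrt{w^TXw}$, and each $y\in E(X)$ satisfies $yy^T\preceq X$. Complex systems are treated as real systems of twice the dimension.

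Fix a nominal solution $(x^\star,u^\star)$ with invertible Jacobian $J_{\star\star}$, and write
$$J_{\star\star}^{-1}f(x^\star+y,u)=b(u)+A(u)y+B(u)(y\otimes y),\tag{1}$$
where $B(y\otimes z)=B(z\otimes y)$. The coefficients are affine in $u$, with $b(u^\star)=0$ and $A(u^\star)=I$. We often omit the argument $u$. Put
$$G=I-A,\qquad T_u(y)=-b+Gy-B(y\otimes y),\qquad \Phi(X)=B(X\otimes X)B^T.$$
Solutions correspond to fixed points of $T_u$. The map $\Phi$ is order preserving on positive semidefinite matrices.

Given a norm, let $e=\|b\|$, $g=\|G\|$ and
$$h=\max_{\|y\|\le1}\|B(y\otimes y)\|,\qquad \bar h=\max_{\|y\|,\|z\|\le1}\|B(y\otimes z)\|.$$
The main theorem of [1] gives a solution with $\|x-x^\star\|\le r$ whenever
$$rh+g+e/r\le1.\tag{2}$$
For $g<1$, optimizing over $r$ gives the condition $2\sqrt{eh}+g\le1$.

With $a_\pm=(y\pm z)/2$ we have $B(y\otimes z)=B(a_+\otimes a_+)-B(a_-\otimes a_-)$. Hence $h\le\bar h\le2h$, and the parallelogram law gives $\bar h=h$ for every Euclidean norm. In the $\infty$-norm, the largest absolute row sum of $B$, which [1] uses to bound $h$, also bounds $\bar h$.

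*Power flow.* In the variables of [1], the AC power flow equations are
$$x_i\big(1+(\zeta\bar x)_i\big)=1,\qquad i=1,\dots,n.\tag{3}$$
Here $x$ holds normalized reciprocal voltages, and the complex matrix $\zeta$ is real-linear in the injections. The nominal solution is $x^\star=\mathbf 1$ at $\zeta=0$.

**Definition 1 (Problem statement).** Given a set $\Omega$ with $x^\star\in\operatorname{Int}\Omega$, let $\mathcal U_\Omega$ be the set of $u$ for which $f(\cdot,u)$ has a zero in $\Omega$. Construct, without choosing a norm, a union of explicit convex sets that lies in $\mathcal U_\Omega$ and has $u^\star$ in its interior.

**Theorem 1 (Brouwer).** A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

## III. Inner approximations of the solvability region

We first explain the idea when $A=I$. Suppose that some unknown norm has $e\le\frac12$ and $\bar h\le\frac12$. Let $\mathcal N$ be the convex hull of the matrices $yy^T$ with $\|y\|\le1$, and take a convex combination $X=\sum_l\lambda_ly_ly_l^T$ of them. The vectors $2b$ and $z_{ll'}=2B(y_l\otimes y_{l'})$ lie in the unit ball, so
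$$2bb^T+2\Phi(X)=\tfrac12(2b)(2b)^T+\tfrac12\sum_{l,l'}\lambda_l\lambda_{l'}z_{ll'}z_{ll'}^T\in\mathcal N.$$
The iterates of $X\mapsto2bb^T+2\Phi(X)$ from zero therefore stay bounded and converge. This iteration does not involve the norm, and by the following lemma its limit is itself a certificate.

**Lemma 1.** Suppose that $X\succeq0$ and $\gamma\in[0,1]$ satisfy
$$\frac{bb^T}{1-\gamma}+\frac{\Phi(X)}{\gamma}\preceq AXA^T,\tag{4}$$
where a term with zero denominator must have zero numerator and is then omitted. Then $f(\cdot,u)$ has a zero in $x^\star+E(X)$.

*Proof.* See Appendix A.

To obtain convex sets of parameters, we replace $AXA^T$ by its tangent at a matrix $C$.

**Theorem 2.** For $X\succeq0$ and $C\in\mathbb R^{n\times n}$, let $\mathcal V(X,C)$ be the set of $u$ for which some $\gamma$ satisfies the linear matrix inequality
$$\begin{pmatrix}AXC^T+CXA^T-CXC^T&b&B(X^{1/2}\otimes X^{1/2})\\ b^T&1-\gamma&0\\ (X^{1/2}\otimes X^{1/2})B^T&0&\gamma I\end{pmatrix}\succeq0.\tag{5}$$
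Let $\mathcal V_\Omega$ be the union of these sets over all $C$ and all $X$ with $x^\star+E(X)\subseteq\Omega$. Write $\mathcal V_\infty$ when $\Omega=\mathbb R^n$.

**(a)** Each $\mathcal V(X,C)$ is convex, and $\mathcal V_\Omega\subseteq\mathcal U_\Omega$.

**(b)** For every norm and every $r>0$ with $\{x:\|x-x^\star\|\le r\}\subseteq\Omega$,
$$r\bar h+g+e/r\le1\quad\Longrightarrow\quad u\in\mathcal V_\Omega.$$
In particular, $u^\star\in\operatorname{Int}\mathcal V_\Omega$ and
$$\bigcup_{\text{all norms}}\Big\{u:\ 2\sqrt{e\bar h}+g\le1,\ g<1\Big\}\ \subseteq\ \mathcal V_\infty.\tag{6}$$

**(c)** If $A(u)$ is invertible, then $u\in\mathcal V_\infty$ if and only if the increasing sequence
$$X_0=0,\qquad X_{j+1}=2A^{-1}\big(bb^T+\Phi(X_j)\big)A^{-T}\tag{7}$$
is bounded. In that case it has a limit $X_\infty$, and $x^\star+E(X_\infty)$ contains a solution.

**(d)** Suppose that (4) holds strictly for $\gamma=\frac12$ and some $X\succeq0$. This is so if $2\sqrt{e\bar h}+g<1$ in some norm. Then the solution in $x^\star+E(X_\infty)$ is unique and has a nonsingular Jacobian. The iteration $y\leftarrow-A^{-1}(b+B(y\otimes y))$, started at zero, finds it at a linear rate.

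*Proof.* See Appendix A.

An operating limit $a^T(x-x^\star)\le c$ becomes the linear constraint $a^TXa\le c^2$. Thus $\Omega$ need not be replaced by an inscribed ball.

When $h<\bar h$, part (b) does not cover all of (2). If a good norm or invariant set is already known, it can be applied in a second stage.

**Corollary 1.** Fix $X$, $C$ and a nonempty compact convex set $D$. Consider the set of $u$ for which there is $v\in\mathbb R^n$ such that (5) is feasible with $b-v$ in place of $b$, and
$$-v+Gz-B\big((2y+z)\otimes z\big)\in D\qquad\text{for all }y\in E(X),\ z\in D.\tag{8}$$
This set is convex, and each of its points has a solution in $x^\star+E(X)+D$.

*Proof.* See Appendix A.

Taking $D=\{0\}$ gives $\mathcal V(X,C)$. Taking $X=0$ and $v=b$ gives the condition $T_u(D)\subseteq D$, which follows from (2) when $D$ is the ball of radius $r$.

### A. Tightness of the certificate

For a compact convex set $K\ni0$, define the convex set
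$$\mathcal S(K)=\{u:T_u(K)\subseteq K\}.$$
It is everything that Brouwer's theorem for $T_u$ certifies with $K$, even if the nonlinear terms are bounded exactly. No choice of $K$ improves on $\mathcal V_\infty$ by more than an absolute constant.

**Theorem 3.** If $u^\star\in\mathcal S(K)$, then
$$u^\star+\tfrac1{25}\big(\mathcal S(K)-u^\star\big)\subseteq\mathcal V_\infty.$$
If only $b$ depends on $u$, the hypothesis $u^\star\in\mathcal S(K)$ can be dropped and $25$ can be replaced by $16$. The constant in this second statement cannot be smaller than $8$.

*Proof.* See Appendix B.

The comparison here is with other certificates, not with $\mathcal U$ itself. Section IV shows that neither a fixed norm nor the family of all coordinate boxes has such a guarantee.

### B. Relationship to previous results

For a quadratic system, Kantorovich's condition at $x^\star$ is $4\hat e\hat h\le1$, where $\hat e=\|A^{-1}b\|$ and $\hat h$ is the bilinear norm of $A^{-1}B$. The proof of Theorem 2(b) uses only these two quantities. Hence $\mathcal V_\infty$ also contains Kantorovich's region for every norm.

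For the power flow equations (3), put $\eta=\|\zeta\mathbf 1\|_\infty$ and $\xi=\|\zeta\|_\infty$. Then $e=\eta$, $g\le\eta+\xi$ and $\bar h\le\xi$. So $\mathcal V_\infty$ contains the region $\sqrt\xi+\sqrt\eta\le1$, which is the condition of [1] in the form quoted in [8, (3.11)]. (When $\eta=0$, take $X=0$.)

The region $\mathcal V_\infty$ also extends arbitrarily far beyond that of Cui and Sun [8, Theorem 3.1], which requires $\xi-\eta\le1$. Take opposite injections at two nearby buses:
$$\zeta=\sigma\begin{pmatrix}1&-1\\1&-1-\epsilon\end{pmatrix},\qquad\sigma\in\mathbb R,\quad\epsilon\ge0.$$
Their condition forces $|\sigma|\le\frac12$. At $\epsilon=0$ we have $b=0$, and $Ay=y+\zeta\bar y$ is invertible because $\zeta$ is real and nilpotent. Thus (4) holds strictly with $\gamma=\frac12$ and a small multiple $X$ of the identity. By continuity, every $\sigma$ is certified once $\epsilon$ is small enough. We do not claim that $\mathcal V_\infty$ contains the whole region of [8].

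### C. Computational issues

Write the $i$th component of $B(y\otimes y)$ as $y^TH_iy$ with $H_i$ symmetric. Then $\Phi(X)_{ij}=\operatorname{tr}(H_iXH_jX)$, so a step of (7) costs $O(n^4)$ operations. Neither $h$ nor $\bar h$ is evaluated.

We next give a finite stopping rule. We also treat robust feasibility, where one convex certificate must cover a polytope $S=\operatorname{conv}\{u_1,\dots,u_m\}$. Let $b_i,G_i,B_i$ be the coefficients at $u_i$.

Fix an integer $d\ge1$, and put $p=2d$ and $\Pi(x)=x^{\otimes d}(x^{\otimes d})^T$. For a finite sum $Y=\sum_l\Pi(x_l)$, define
$$K(Y)=\Big\{y:\ (w^Ty)^p\le\sum_l(w^Tx_l)^p\ \text{ for all }w\Big\}.$$
For positive weights $\omega=(\alpha_i,\beta_i,\gamma_i)_{i\le m}$ with $\alpha_i+\beta_i+\gamma_i=1$, define
$$\Psi_\omega(Y)=\sum_{i=1}^m\Big(\alpha_i^{1-p}\Pi(b_i)+\beta_i^{1-p}\sum_l\Pi(G_ix_l)+\gamma_i^{1-p}\sum_{l,l'}\Pi\big(B_i(x_l\otimes x_{l'})\big)\Big).$$
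The sums over $l$ are linear in $Y$, and the sum over $l,l'$ is linear in $Y\otimes Y$. Both definitions therefore depend only on $Y$.

Let $\Gamma=\mathbb E\,\Pi(Z)$ for a standard Gaussian vector $Z$. Given $0<\epsilon<1$ and $\kappa\ge1$, set
$$\tau=\frac{\epsilon}{2\kappa^p(n+p)^d},\qquad L=\Big\lceil\frac2\epsilon\ln\frac{2\kappa^p}{\tau}\Big\rceil,$$
$$Y_0=0,\qquad Y_{j+1}=\Psi_\omega(Y_j)+\tau\Gamma,\qquad F(\omega)=\operatorname{tr}(Y_{L+1}-Y_L).$$

**Theorem 4.**

**(a)** The function $F$ is convex. If $F(\omega)\le\tau$, then $S\subseteq\mathcal S(K(Y_L))$, so every $u\in S$ has a solution in $x^\star+K(Y_L)$.

**(b)** Suppose that some norm with $\kappa^{-1}\|\cdot\|_2\le\|\cdot\|\le\kappa\|\cdot\|_2$ satisfies
$$m^{1/2d}\big(e(u_i)+g(u_i)+\bar h(u_i)\big)\le1-\epsilon,\qquad i=1,\dots,m.\tag{9}$$
Then $F\le\tau/2$ on a set of weights of relative volume at least $\epsilon^{2m}$. For these weights, $K(Y_L)$ lies in the unit ball of that norm.

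*Proof.* See Appendix C.

The radius $r$ has been absorbed into the norm in (9), and the algorithm does not need to know this norm. The ellipsoid method finds successful weights with $O(m^2\log(2m/\epsilon))$ evaluations of $F$ and its gradient. For $n\ge2$, the total number of arithmetic operations is
$$n^{O(d)}\operatorname{poly}(m,1/\epsilon,\log\kappa).$$

For $m=1$, take $d=1$. Applied to the data $(A^{-1}b,\,0,\,A^{-1}B)$, the method then returns a matrix satisfying (4). For $m\ge2$, take $d=\lceil\epsilon^{-1}\ln m\rceil$. Then $m^{1/2d}\le1+\epsilon$, and $S$ is certified whenever some norm of distortion at most $\kappa$ has $e+g+\bar h\le1-2\epsilon$ on $S$.

For fixed $m$ and $\epsilon$, the test is also polynomial in the bit model. A fixed grid of weights suffices, and runs with entries above $2\kappa^p$ can be discarded. Each remaining step magnifies rounding errors by a factor of polynomial bit length.

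The last theorem gives two limits on what can be computed.

**Theorem 5.** Consider rational systems in which only $b$ depends on $u$.

**(a)** Membership in the left side of (6) is undecidable.

**(b)** Given a segment $S$, it is NP-hard to distinguish between the following cases:

- some norm with $\kappa\le\sqrt n$ has $e+h\le89/90$ throughout $S$;
- some $u\in S$ has no real solution.

*Proof.* See Appendix D.

In contrast with (a), the larger set $\mathcal V_\infty$ has an explicit semialgebraic description, so membership in it is decidable. By (b), no polynomial-time method has the guarantee of Theorem 4 with $h$ in place of $\bar h$, unless P = NP.

## IV. An example

The comparison in this section is in closed form. Consider
$$x_1=u_1,\qquad x_2=u_2,\qquad x_3=x_1^2-x_2^2+x_3^2,$$
with $x^\star=0$ and $u^\star=0$. Put $\Delta=u_1^2-u_2^2$. The system is solvable exactly when $\Delta\le\frac14$.

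*The new region.* From $j=1$ on, the iterates (7) are block diagonal with upper block $2uu^T$. The last entry evolves by $t\mapsto8\Delta^2+2t^2$. Therefore
$$\mathcal V_\infty=\{u:|\Delta|\le\tfrac18\}.$$

*All norms in [1].* Let $a=(0,0,1)^T$. Then $B(b\otimes b)=-\Delta a$ and $B(a\otimes a)=-a$. Every norm thus has $|\Delta|\,\|a\|\le he^2$ and $h\|a\|\ge1$, so $|\Delta|\le(eh)^2$. The union of the regions of [1] over all norms, with $h$ itself, lies in $\{|\Delta|\le\frac1{16}\}$. Each single norm gives a bounded region.

*Boxes.* Suppose that a coordinate box containing $0$ is invariant, as in [2] with coordinate normals. It contains $(u_1,0,t)$, where $t$ is its upper limit for $x_3$. Invariance gives $u_1^2+t^2\le t$, so $|u_1|\le\frac12$. In contrast, $\mathcal V_\infty$ contains both lines $u_1=\pm u_2$.

*Convex restrictions.* The convex hull of those two lines is the whole plane. Hence no single convex subset of $\mathcal U$, such as one produced by [3], contains any positive multiple of $\mathcal V_\infty$.

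## V. Conclusions

The norm in the theorem of [1] need not be chosen. One matrix iteration certifies every parameter that any norm certifies through the bilinear gain, and a convex program does almost the same for polytopes of parameters.

We have not determined the best constants in Theorem 3, or whether Theorem 4 has a polynomial-time version when the number of vertices grows. Use on large networks would require sparse or low-rank versions of (7), and we have not tested the method numerically.

## Appendix

### A. Proofs of Lemma 1, Theorem 2 and Corollary 1

**Lemma 1.** Put $R=AX^{1/2}$. For $y\in E(X)$ we have $yy^T\otimes yy^T\preceq X\otimes X$. By Cauchy–Schwarz and (4), every $w$ satisfies
$$|w^T(b+B(y\otimes y))|\le|w^Tb|+\sqrt{w^T\Phi(X)w}\le\Big(\frac{(w^Tb)^2}{1-\gamma}+\frac{w^T\Phi(X)w}{\gamma}\Big)^{1/2}\le\|R^Tw\|_2.$$
So $b+B(y\otimes y)$ lies in the image under $R$ of the Euclidean unit ball. Let $R^+$ be the pseudoinverse. The map
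$$z\mapsto-R^+\big(b+B(X^{1/2}z\otimes X^{1/2}z)\big)$$
sends that ball into itself and has a fixed point $z$. Multiplying by $R$ shows that $y=X^{1/2}z$ is a zero of (1). ∎

**Theorem 2(a).** The matrix in (5) is affine in $(u,\gamma)$, which gives convexity. By Schur complements, (5) is equivalent to (4) with right side
$$AXC^T+CXA^T-CXC^T=AXA^T-(A-C)X(A-C)^T.$$
Thus (5) implies (4), and the two agree when $C=A(u)$. Consequently, $u\in\mathcal V_\Omega$ exactly when (4) holds for some $\gamma$ and some $X$ with $x^\star+E(X)\subseteq\Omega$. Lemma 1 now applies.

**(b)** If $b=0$, take $X=0$. Otherwise $g<1$, so $A$ is invertible and $\|A^{-1}\|\le1/(1-g)$. Put $\hat b=A^{-1}b$ and $\hat B=A^{-1}B$, with norm $\hat e$ and bilinear norm $\hat h$. Then $\hat e/r+r\hat h\le1$.

Let $\gamma=r\hat h<1$ and define
$$\Theta_\gamma(X)=\frac{\hat b\hat b^T}{1-\gamma}+\frac{\hat B(X\otimes X)\hat B^T}{\gamma},\qquad\mathcal N=\operatorname{conv}\{yy^T:\|y\|\le r\}.$$
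If $\gamma=0$, then $\hat B=0$ and the terms involving it are omitted. Inequality (4) says that $\Theta_\gamma(X)\preceq X$.

Take a convex combination $X=\sum_l\lambda_ly_ly_l^T$ with $\|y_l\|\le r$. The vectors $z_0=\hat b/(1-\gamma)$ and $z_{ll'}=\hat B(y_l\otimes y_{l'})/\gamma$ have norm at most $r$, so
$$\Theta_\gamma(X)=(1-\gamma)z_0z_0^T+\gamma\sum_{l,l'}\lambda_l\lambda_{l'}z_{ll'}z_{ll'}^T\in\mathcal N.$$
The iterates of $\Theta_\gamma$ from zero increase and stay in the compact set $\mathcal N$. They converge to a fixed point $X\in\mathcal N$, which satisfies (4). Since $w^TXw\le r^2\|w\|_*^2$, the ellipsoid $E(X)$ lies in the ball of radius $r$. Hence $u\in\mathcal V_\Omega$.

For small $r$, the hypothesis of (b) holds strictly at $u^\star$, so $u^\star$ is an interior point. For (6) with $e>0$, take $r=2e/(1-g)$.

**(c)** Write $\Theta=\Theta_{1/2}$, which is the map in (7). Suppose that (4) holds with $0<\gamma<1$. Then $X'=2(1-\gamma)X$ satisfies
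$$X'\succeq2\hat b\hat b^T+\frac{\hat B(X'\otimes X')\hat B^T}{2\gamma(1-\gamma)}\succeq\Theta(X').$$
The conclusion $X'\succeq\Theta(X')$ also holds for $\gamma=0$, where $\Phi(X)=0$, and for $\gamma=1$, where $b=0$. Monotonicity gives $X_j\preceq X'$ for all $j$. Conversely, a bounded sequence (7) converges to a fixed point of $\Theta$, which satisfies (4) with $\gamma=\frac12$.

**(d)** Strictness in (4) makes $A$ invertible and gives $X\succ\Theta(X)$. Put $P=X-X_\infty\succeq0$. By the symmetry of $\hat B$,
$$P\succ\Theta(X_\infty+P)-\Theta(X_\infty)\succeq4\hat B(X_\infty\otimes P)\hat B^T.$$
So $P\succ0$, and the last matrix is at most $cP$ for some $c<1$.

By the proof of Lemma 1, the map $y\mapsto-\hat b-\hat B(y\otimes y)$ preserves $E(X_\infty)$. On that set, its derivative $D_y$ satisfies
$$D_yPD_y^T=4\hat B(yy^T\otimes P)\hat B^T\preceq cP.$$
The map is therefore a contraction in the norm $\|P^{-1/2}\cdot\|_2$. This gives uniqueness, linear convergence and invertibility of the Jacobian $A(I-D_y)$ of (1).

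Finally, suppose that $2\sqrt{e\bar h}+g<1$. Choose $r$ with $\hat e<r/2$ and $r\hat h\le\frac12$. The calculation in (b) gives $\Theta(\mathcal N)\subseteq\theta\mathcal N$ for some $\theta<1$. For small $t>0$, the map $X\mapsto\Theta(X)+tI$ then preserves $\mathcal N$. A fixed point of this map satisfies (4) strictly. ∎

**Corollary 1.** Both conditions are convex in $(u,v,\gamma)$. Lemma 1 gives $y\in E(X)$ with
$$b-v+Ay+B(y\otimes y)=0.$$
By (8) and Brouwer's theorem, some $z\in D$ satisfies
$$v+Az+B((2y+z)\otimes z)=0.$$
Adding the two equations shows that $y+z$ is a zero of (1). ∎

### B. Proof of Theorem 3

Let $D=K-K$, which is the unit ball of a norm on the span of $K$. Take $u\in\mathcal S(K)$ and write $T=T_u$. Since $0\in K$ and $T(0)=-b$, we have $b\in D$.

The identity $Gy=4T(y/2)-T(y)-3T(0)$ gives $G(y_1-y_2)\in5D$ for $y_1,y_2\in K$.

For $y_1,y_2,z_1,z_2\in K$, put $m_{ij}=(y_i+z_j)/2$. Expanding gives
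$$B\big((y_1-y_2)\otimes(z_1-z_2)\big)=-2\big(T(m_{11})-T(m_{12})+T(m_{22})-T(m_{21})\big)\in4D.$$
Thus the system restricts to the span of $K$, where $e\le1$, $g\le5$ and $\bar h\le4$. A solution $X$ of (4) for the restricted system, extended by zero, solves (4) for the full system.

Let $u_t=u^\star+t(u-u^\star)$ with $0\le t\le1$. Then $e(u_t)\le t$ and $g(u_t)\le5t$. If $u^\star\in\mathcal S(K)$, convexity gives $u_t\in\mathcal S(K)$, so $\bar h(u_t)\le4$. At $t=1/25$ we have $4\sqrt t+5t=1$, and (6) applies.

If only $b$ varies, then $g=0$ and $\bar h\le4$ along the whole segment, so $t=1/16$ suffices.

For the lower bound, take $T_u(y)=u+y^2$ and $K=[-2,2]$. Then $-2\in\mathcal S(K)$, while (7) gives $\mathcal V_\infty=[-\frac14,\frac14]$. ∎

### C. Proof of Theorem 4

Let $\mathcal M$ be the cone of finite sums $\sum_l\Pi(x_l)$. Given a norm, define on $\mathcal M$ the subadditive function
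$$N(Y)=\inf\Big\{\sum_l\|x_l\|^p:\ Y=\sum_l\Pi(x_l)\Big\}.$$
The set $\{\Pi(x):\|x\|=1\}$ has compact convex hull. Hence $\Gamma\in\mathcal M$ and $N(\Gamma)\le\mathbb E\|Z\|^p$.

For a symmetric $d$-tensor $a$, the degree-$d$ Hermite component of $a^TZ^{\otimes d}$ has second moment $d!\,\|a\|_2^2$. Thus $a^T\Gamma a\ge\|a\|_2^2$, which gives $\Pi(x)\preceq\|x\|_2^p\,\Gamma$. Summing,
$$Y\preceq(\operatorname{tr}Y)\,\Gamma\qquad\text{for }Y\in\mathcal M.\tag{10}$$

**(a)** By induction, $Y_{j+1}-Y_j$ is a finite sum of fixed matrices $\Pi(x)$, each multiplied by a monomial in the reciprocal weights. Such monomials are convex, so $F$ is convex.

If $F\le\tau$, then (10) gives $Y_{L+1}-Y_L\preceq\tau\Gamma$, that is, $\Psi_\omega(Y_L)\preceq Y_L$. Write $Y_L=\sum_l\Pi(x_l)$, and let $q$ be the exponent conjugate to $p$. Comparing support functions shows that
$$K(Y_L)=\Big\{\sum_lc_lx_l:\ \|c\|_q\le1\Big\}.$$
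For $y$ in this set, Hölder's inequality and $\|c\otimes c\|_q\le1$ give
$$|w^TT_{u_i}(y)|\le|w^Tb_i|+\Big(\sum_l(w^TG_ix_l)^p\Big)^{1/p}+\Big(\sum_{l,l'}\big(w^TB_i(x_l\otimes x_{l'})\big)^p\Big)^{1/p}.$$
For nonnegative $s_1,s_2,s_3$, convexity gives $(s_1+s_2+s_3)^p\le\alpha_i^{1-p}s_1^p+\beta_i^{1-p}s_2^p+\gamma_i^{1-p}s_3^p$. Therefore
$$(w^TT_{u_i}(y))^p\le(w^{\otimes d})^T\Psi_\omega(Y_L)\,w^{\otimes d}\le\sum_l(w^Tx_l)^p.$$
So every $u_i$ lies in the convex set $\mathcal S(K(Y_L))$, and hence so does $S$.

**(b)** Let $e_i,g_i,h_i$ denote $e(u_i),g(u_i),\bar h(u_i)$ multiplied by $m^{1/p}$. Consider the weights with $\alpha_i\ge e_i$, $\beta_i\ge g_i$ and $\gamma_i\ge h_i$ for all $i$. By (9), they have relative volume at least $\epsilon^{2m}$. For these weights, $\alpha_i^{1-p}e(u_i)^p\le e_i/m$, and likewise for the other two terms. Also,
$$\tau N(\Gamma)\le\tau\kappa^p\,\mathbb E\|Z\|_2^p\le\tau\kappa^p(n+p)^d=\epsilon/2.$$

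Define
$$\phi(a)=\frac\epsilon2+\frac1m\sum_i(e_i+g_ia+h_ia^2),\qquad a_0=0,\quad a_{j+1}=\phi(a_j).$$
Then $N(Y_1)\le a_1$. For $Y,W\in\mathcal M$, expanding the sums in $\Psi_\omega$ gives
$$N\big(\Psi_\omega(Y+W)-\Psi_\omega(Y)\big)\le\frac1m\sum_i\Big(g_iN(W)+h_i\big(2N(Y)N(W)+N(W)^2\big)\Big).$$
By induction, $N(Y_j)\le a_j$ and $N(Y_{j+1}-Y_j)\le a_{j+1}-a_j$.

Since $\phi(1)\le1-\epsilon/2$, the sequence $a_j$ increases to a fixed point $a<1$. Convexity gives $\phi(1)\ge a+\phi'(a)(1-a)$, so $\phi'(a)\le1-\epsilon/2$. Hence $a_{j+1}-a_j\le(1-\epsilon/2)^j$, and
$$F\le\kappa^pN(Y_{L+1}-Y_L)\le\kappa^p(1-\epsilon/2)^L\le\tau/2.$$
Finally, $N(Y_L)\le1$ bounds the support function of $K(Y_L)$ by $\|w\|_*$. So $K(Y_L)$ lies in the unit ball. ∎

### D. Proof of Theorem 5

**(a)** It is undecidable whether the set of all products of two given rational square matrices $M_1,M_2$ is bounded [16]. Let the state space consist of vectors $s_1a_1+s_2a_2+W$, where $a_1,a_2$ are basis vectors and $W$ is a matrix of the same size as the $M_i$. Define a commutative bilinear product by
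$$a_1*a_1=a_2,\quad a_1*a_2=I,\quad a_2*a_2=0,\quad a_i*W=M_iW,\quad W*W'=0.$$
Take the system $ua_1+y+y*y=0$ at $u=\frac14$. The condition in (6) becomes $\|a_1\|\bar h\le1$.

If this condition holds, every $*$-product of copies of $a_1$ has norm at most $\|a_1\|$. These products include all products of $M_1$ and $M_2$, which are therefore bounded.

Conversely, suppose that the matrix products $P$, including $I$, are bounded. Put $|W|=\sup_P\|PW\|_2/\sup_P\|P\|_2$. Then $|I|=1$ and $|M_iW|\le|W|$. The norm $|s_1|+|s_2|+|W|$ has $\|a_1\|=1$ and $\bar h\le1$.

**(b)** We use Håstad's theorem [17] on systems of linear equations modulo 2 with exactly three variables in each equation. For every $\delta>0$, it is NP-hard to distinguish the following cases:

- (i) no assignment satisfies more than a fraction $\frac12+\delta$ of the equations;
- (ii) some assignment satisfies at least a fraction $1-\delta$.

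Take $\delta=10^{-6}$. In sign variables $z_1,\dots,z_\ell$, let $P(z)$ be the average of the monomials $\pm z_iz_jz_k$ representing the equations, signed so that a satisfied equation contributes $+1$. Let $\tilde P$ be the associated symmetric trilinear form. Define the quadratic map $V$ by
$$V(z)^Tz'=\tilde P(z,z,z')/(18\delta).$$

*The system.* The parameter is $u=(c,s)$, with $u^\star=0$ and $x^\star=0$. The segment is $S=\{\frac{22}{45}\}\times[-\frac1{10},\frac1{10}]$. The first equations are
$$r_0=c,\qquad r_1=c+\tfrac12r_0^2,\qquad z_1=s.$$
On $S$ they give $r_1=\frac{1232}{2025}$. Fix the rational $\lambda\in(0,1)$ with $\lambda r_1^2=\frac1{160}$ at this value.

For each $j<\ell$, introduce new variables $y_\pm^0,\dots,y_\pm^{199}$, and abbreviate $\mu_i=(y_+^i+y_-^i)/2$ and $\nu_i=(y_+^i-y_-^i)/2$. Impose
$$y_\pm^0=c+\tfrac9{20}r_1^2\pm\tfrac1{20}(z_j^2-\lambda r_1^2),$$
$$y_\pm^{i+1}=c+\tfrac25(\mu_i^2-\nu_i^2\pm4\mu_i\nu_i)\quad(i<199),\qquad z_{j+1}=\tfrac85\mu_{199}\nu_{199}.$$
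The last equations are
$$v=V(z),\qquad w=\tfrac14(v^Tz+w^2).$$
The nominal Jacobian is the identity. Every variable except $w$ is uniquely determined by $u$. The system is solvable exactly when $v^Tz\le4$, that is, when $P(z)\le72\delta$.

*Case (i).* Since $P$ is odd and multilinear, $|P|\le2\delta$ on the unit cube. Polarization gives $|\tilde P|\le\frac{27}{6}\cdot2\delta=9\delta$ when all three arguments lie in the cube. Hence $\|V(z)\|_1\le\frac12\|z\|_\infty^2$.

Use as the norm the maximum of $\|v\|_1$ and the absolute values of all other variables. On its unit ball, $|\mu_i|+|\nu_i|\le1$, so
$$|\mu_i^2-\nu_i^2|+4|\mu_i\nu_i|\le\max_{0\le t\le1}(t+1-t^2)=\tfrac54.$$
Inspecting the equations now gives $h\le\frac12$. On $S$ we have $e\le\frac{22}{45}$, so $e+h\le\frac{89}{90}$.

*Case (ii).* We show that $s$ can be chosen to produce any sign pattern in $z$. Consider one stage and write $\nu_{200}=z_{j+1}$. On $S$ we have $\mu_0>0.65$ and
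$$\mu_{i+1}=\tfrac{22}{45}+\tfrac25(\mu_i^2-\nu_i^2),\qquad\nu_{i+1}=\tfrac85\mu_i\nu_i.$$
As $|z_j|$ runs over $[\frac1{20},\frac1{10}]$, the input $\nu_0$ runs over $[-\rho,\rho]$, where $\rho=\frac3{16000}$.

Let $M(\nu_0)=\max_{i\le200}|\nu_i|$. Suppose that $\nu_0\ge0$ and $M(\nu_0)\le\frac1{10}$. Induction gives $\mu_i\ge0.65$ and $\nu_{i+1}\ge1.04\,\nu_i$, so
$$M(\nu_0)=\nu_{200}\ge1.04^{200}\nu_0.$$
Since $1.04^{200}\rho>\frac1{10}$, it follows that $M(\rho)>\frac1{10}$. As $M(0)=0$, some $\nu_0\in(0,\rho)$ has $M(\nu_0)=\frac1{10}$, and there $\nu_{200}=\frac1{10}$.

The output $\nu_{200}$ is an odd continuous function of $\nu_0$. So the map $z_j\mapsto z_{j+1}$ takes each of the intervals $\pm[\frac1{20},\frac1{10}]$ onto a set containing both.

Let $\sigma$ be an assignment as in (ii). Choosing preimages backwards from $j=\ell$, we find $s$ such that $\sigma_jz_j\in[\frac1{20},\frac1{10}]$ for every $j$. For this $s$,
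$$P(z)\ge\frac{1-\delta}{8000}-\frac{\delta}{1000}>72\delta,$$
so the system has no real solution. ∎
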